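\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\dist}{\mathrm{dist}}

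\title{A Short Geometric Proof of Linear Convergence\\ for Generalized Eigenvector Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ge2016} showed that the top $k$ generalized eigenvectors of a symmetric pair $(\A,\B)$ can be found by a block power method whose linear systems are warm started and solved to a relative accuracy independent of the target error.

We give a short proof of their theorem that looks at one vector at a time. When the current subspace makes an angle $\theta\le\pi/4$ with the target, the error of the warm start is at most a multiple of $\sin2\theta$, and a power step can absorb a smaller multiple of the same quantity. Each fact takes a few lines of Euclidean geometry, and the solver only has to close the gap between the two multiples.

The argument yields the original iteration count and running time from less accurate solves, and it proves the top-$1$ and top-$k$ theorems together.
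\end{abstract}

\section{Introduction}

Many tasks in data analysis, canonical correlation analysis (CCA) among them, ask for the dominant solutions of $\A\vv=\lambda\B\vv$, where $\A$ is symmetric and $\B$ is positive definite. For large inputs one would like to run the power method on $\B^{-1}\A$ and apply $\B^{-1}$ with an iterative solver. If every system is solved from scratch to the final accuracy $\epsilon$, the running time grows like $\log^2(1/\epsilon)$.

The algorithm GenELinK of \citet{ge2016} saves one of these logarithms by starting each solve inside the current subspace. Their main result, Theorem~6 of the arXiv version, states that it converges linearly from any start not orthogonal in some direction to the target, with solver tolerances independent of $\epsilon$. The goal of this paper is an elementary proof of that result.

\subsection{Our Approach}

Let $\Vcal$ be the dominant eigenspace, $\Wcal$ the current subspace, and $\theta$ the largest angle between them in the $\B$-inner product. Let $\M$ be $\B^{-1}\A$, scaled so that its $k$-th eigenvalue has modulus one. Write $\gamma$ for its norm and $\rho$ for the relative eigengap. For a unit vector $\x\in\Wcal$, and $\theta\le\pi/4$, we observe two things.
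\begin{enumerate}
\item The warm start is the point of $\Wcal$ nearest to $\M\x$. Now $\M\x$ is within angle $\theta$ of $\Vcal$, and each vector of $\Vcal$ is within angle $\theta$ of $\Wcal$. So the warm start is off by at most $\gamma\sin2\theta$.
\item The ball of radius $\frac{\rho}{4}\sin2\theta$ around $\M\x$ lies in the cone of vectors whose angle to $\Vcal$ has tangent at most $(1-\rho/2)\tan\theta$.
\end{enumerate}
The angle cancels from the ratio of these two lengths, which explains why a fixed relative accuracy is enough. For $\theta>\pi/4$ the second fact remains true, and we replace the first by the trivial bound $\gamma$.

For comparison, the original proof expresses $\tan\theta$ as the norm of $\V_\perp^\top\B\W(\V^\top\B\W)^{-1}$, where $\V,\V_\perp,\W$ are bases of $\Vcal,\Vcal^\perp,\Wcal$, and tracks the solver error through this inverse. To handle the warm start it constructs a competitor $(\V^\top\B\W)^{-1}\Lambda(\V^\top\B\W)$ for the Rayleigh quotient matrix, compares the two through the solver's objective, and estimates the competitor's residual block by block. Our proof needs no tangent formula, no perturbation of an inverse and no competitor. Dropping the competitor also saves the factor $1/\cos\theta$ that comes from its norm.

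\subsection{Previous Work}

The algorithm, the warm start, the potential $\tan\theta$ and the division into two phases are all due to \citet{ge2016}. The closest predecessor of our second observation is Lemma~2.3 of \citet{hardt2014} on the noisy power method. From it we take the idea of bounding, for each vector of the subspace, its components along $\Vcal$ and $\Vcal^\perp$. That lemma assumes a bound on the noise and does not address the warm start. We replace its estimate of a quotient by one linear inequality.

Numerical analysts have long studied inexact subspace iteration \citep{robbe2009,ye2011}, and it is standard there that the residual of a subspace is at most of the order of its angle to an invariant one. Our first observation is a version of this fact. The picture of an inexact step as a ball around the exact one comes from the theory of preconditioned inverse iteration \citep{neymeyr2002,argentati2014}. For a single vector, \citet{dektor2025} also determine a radius within which errors do not stop progress.

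Other work has sought faster or more practical algorithms, using shift-and-invert \citep{wang2016,allenzhu2017} or momentum \citep{mai2019,xu2019,xu2022,aguie2026}. These papers analyze different iterations. We know of no proof of the theorem for GenELinK that is shorter than the original one with the estimate of Hardt and Price substituted for its first half.

\subsection{Our Results}

Let $z$ be the number of nonzero entries of $\A$ and $\B$, and $\kappa$ the condition number of $\B$.

\begin{theorem}[Informal version of Theorem~\ref{thm:topk}]\label{thm:informal}
With accelerated gradient descent as its solver, GenELinK finds the top-$k$ generalized eigenspace to error $\epsilon$, with probability $1-\zeta$, in time $\widetilde O\big(\frac{zk\sqrt\kappa+dk^2}{\rho}\log\frac1\epsilon\big)$. The hidden factors are logarithmic in $d$, $\kappa$, $\gamma$, $1/\rho$ and $1/\zeta$.
\end{theorem}

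Table~\ref{tab:tol} lists the factor by which each solve must reduce the squared error, with $\theta_0$ the initial angle. A larger entry is a weaker demand, so our statement implies both theorems of \citet{ge2016}.

\begin{table}[h!]
\caption{Solver Tolerances}\label{tab:tol}
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & First phase & Second phase\\ \hline
Ge et al., Theorem 5 ($k=\gamma=1$) & $\rho^2\cos^2\theta_0/16$ & $\rho^2/16$\\ \hline
Ge et al., Theorem 6 & $\rho^2\cos^4\theta_0/(64k\gamma^2)$ & $\rho^2/(64k\gamma^2)$\\ \hline
This paper & $\rho^2\cos^2\theta_0/(16k\gamma^2)$ & $\rho^2/(16k\gamma^2)$\\ \hline
\end{tabular}
\end{center}
\end{table}

Their application to CCA calls the top-$k$ theorem as a subroutine and adds a rounding step. We do not revisit that step.

\subsection{Paper Overview}

Sections~\ref{sec:notation} and~\ref{sec:problem} fix notation and the error measure. Section~\ref{sec:results} states the algorithm and the theorems, and Section~\ref{sec:tight} tests the tolerances on two examples. Appendix~\ref{app:agd} quotes the guarantee for accelerated gradient descent, which is needed only to instantiate the solver. The proofs are in Appendix~\ref{app:proofs}.

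\section{Notation}\label{sec:notation}

\emph{Lengths, angles, distances and orthogonality in $\R^d$ always refer to the inner product $\vu^\top\B\vv$.} Thus $\norm{\vu}^2=\vu^\top\B\vu$, and a matrix $\W$ is orthonormal if $\W^\top\B\W=\I$. The ordinary Euclidean norm is written $\norm{\cdot}_2$. For $\E\in\R^{d\times k}$ we let $\norm{\E}_F^2=\mathrm{tr}(\E^\top\B\E)$ be the sum of the squared lengths of the columns, so that $\norm{\E\vc}\le\norm{\E}_F\norm{\vc}_2$. We write $\nnz(\cdot)$ for the number of nonzero entries, $\sigma_{\min}$ for the least singular value, and $\log$ for the natural logarithm.

\section{Problem Statement}\label{sec:problem}

Let $\A,\B\in\R^{d\times d}$ be symmetric, with $\B$ positive definite. The operator $\B^{-1}\A$ is self-adjoint for our inner product. It therefore has an orthonormal eigenbasis $\vv_1,\dots,\vv_d$ with real eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_d|$. Fix $k<d$ with $|\lambda_k|>|\lambda_{k+1}|$, and put
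\[
\rho=1-\frac{|\lambda_{k+1}|}{|\lambda_k|},\qquad \gamma=\frac{|\lambda_1|}{|\lambda_k|}.
\]
The task is to approximate the span $\Vcal$ of the columns of $\V=(\vv_1,\dots,\vv_k)$.

\begin{definition}[Largest principal angle]
If $\W\in\R^{d\times k}$ is an orthonormal basis of $\Wcal$, the angle $\theta\in[0,\pi/2]$ between $\Wcal$ and $\Vcal$ is given by $\cos\theta=\sigma_{\min}(\V^\top\B\W)$. We say $\W$ has error at most $\epsilon$ if $\sin\theta\le\epsilon$.
\end{definition}

The projection of $\W\vc$ onto $\Vcal$ has length $\norm{\V^\top\B\W\vc}_2$. Hence $\theta$ is \emph{the largest angle that a nonzero vector of $\Wcal$ makes with $\Vcal$}. A square matrix and its transpose have the same singular values, so $\theta$ is also \emph{the largest angle that a nonzero vector of $\Vcal$ makes with $\Wcal$}. We use only these two descriptions of $\theta$.

\section{Our Results}\label{sec:results}

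\textbf{Linear system solver}: We use the black box of \citet{ge2016}. Given $\mathbf C,\Y_{\rm init}\in\R^{d\times k}$ and a tolerance $\delta$, it returns in time $\Tcal(\delta)$ a matrix $\Y$ with
\begin{equation}\label{eq:solver}
\norm{\Y-\B^{-1}\mathbf C}_F^2\le\delta\,\norm{\Y_{\rm init}-\B^{-1}\mathbf C}_F^2 .
\end{equation}
An answer for a small tolerance is valid for a larger one, so we take $\Tcal$ to be nonincreasing.

\begin{algorithm}[h!]
\caption{GenELinK \citep{ge2016}}\label{alg}
\begin{algorithmic}
\STATE $\W_0\leftarrow$ orthonormal basis for the span of a $d\times k$ standard Gaussian matrix
\FOR{$t=0,\dots,T-1$}
\STATE $\Y_t\leftarrow$ solver output for $\B\Y=\A\W_t$, with tolerance $\delta_t$ and $\Y_{\rm init}=\W_t(\W_t^\top\A\W_t)$
\STATE $\W_{t+1}\leftarrow$ Gram--Schmidt orthonormalization of $\Y_t$
\ENDFOR
\STATE \textbf{Return} $\W_T$
\end{algorithmic}
\end{algorithm}

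The original warm start has an extra factor $(\W_t^\top\B\W_t)^{-1}$, which equals $\I$. Let $\Wcal_t$ be the span of $\W_t$ and $\theta_t$ its angle to $\Vcal$. The theorems hold for every orthonormal $\W_0$ with $\theta_0<\pi/2$, and for the tolerances
\begin{equation}\label{eq:schedule}
\delta_*=\frac{\rho^2}{16k\gamma^2},\qquad
\delta_t=\begin{cases}\delta_*\cos^2\theta_0&\text{if } e^{-\rho t/2}\tan\theta_0>1\quad\text{(first phase)},\\ \delta_*&\text{otherwise}\quad\text{(second phase)}.\end{cases}
\end{equation}
In the time bounds we assume $0<\epsilon<\sin\theta_0$, since otherwise $\W_0$ is already an answer.

\subsection{Top-1 Setting}

For $k=1$, Algorithm~\ref{alg} is the method called GenELin, and $\gamma=1$.

\begin{theorem}\label{thm:top1}
For $k=1$, Algorithm~\ref{alg} has error at most $\epsilon$ after $\lceil\frac2\rho\log\frac1{\epsilon\cos\theta_0}\rceil$ iterations, and these take time
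\[
O\left(\frac1\rho\left(\Tcal\Big(\frac{\rho^2\cos^2\theta_0}{16}\Big)\log\frac1{\cos\theta_0}+\Tcal\Big(\frac{\rho^2}{16}\Big)\log\frac1\epsilon+\big(\nnz(\A)+\nnz(\B)+d\big)\log\frac1{\epsilon\cos\theta_0}\right)\right).
\]
\end{theorem}

This is a special case of the next theorem and needs no separate proof.

\subsection{Top-$k$ Setting}

\begin{theorem}\label{thm:topk}
With the tolerances \eqref{eq:schedule}, every iterate of Algorithm~\ref{alg} is well defined, and
\begin{equation}\label{eq:rate}
\W_t^\top\B\W_t=\I,\qquad \tan\theta_t\le e^{-\rho t/2}\tan\theta_0 .
\end{equation}
In particular $\sin\theta_T\le\epsilon$ for $T=\lceil\frac2\rho\log\frac1{\epsilon\cos\theta_0}\rceil$. The running time is
\[
O\left(\frac1\rho\left(\Tcal(\delta_*\cos^2\theta_0)\log\frac1{\cos\theta_0}+\Tcal(\delta_*)\log\frac1\epsilon+\big(k\,\nnz(\A)+k\,\nnz(\B)+dk^2\big)\log\frac1{\epsilon\cos\theta_0}\right)\right).
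\]
If the solver is accelerated gradient descent, the running time is
\[
O\left(\frac{k\,\nnz(\B)\sqrt\kappa}{\rho}\left(\log\frac1{\cos\theta_0}\log\frac{2k\gamma}{\rho\cos\theta_0}+\log\frac1\epsilon\log\frac{2k\gamma}{\rho}\right)+\frac{k\,\nnz(\A)+dk^2}{\rho}\log\frac1{\epsilon\cos\theta_0}\right).
\]
\end{theorem}

\noindent\textbf{Remarks}:
\begin{itemize}
\item The convergence statement also holds with any smaller tolerances, including those of \citet{ge2016}. Since $\Tcal$ is nonincreasing, our time bound is at most theirs. We round $T$ up to an integer, and the $2$ in $\log(2k\gamma/\rho)$ only keeps that logarithm away from zero.
\item As in the original, the schedule depends on $\rho$, $\gamma$ and $\theta_0$. The proof is unchanged if $\rho$ is replaced by a positive lower bound and $\gamma$ and $\theta_0$ by upper bounds.
\item For the Gaussian start, Lemma~\ref{lem:init} gives $\log(1/\cos\theta_0)=O(\log(d\kappa/\zeta))$ with probability $1-\zeta$. This yields Theorem~\ref{thm:informal}.
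\end{itemize}

\section{Tightness of the Tolerances}\label{sec:tight}

The two examples below are not used in the proof. Both have $\B=\I$ and $k=1$, and we abbreviate $c=\cos\theta_0$ and $s=\sin\theta_0$.

First, a black-box solver cannot do without the factor $\cos^2\theta_0$. Take $\A=\mathrm{diag}(1,\frac12,-\frac12)$ and $\w_0=(c,s/\sqrt2,s/\sqrt2)$. The unit vector $(0,1,-1)/\sqrt2$ is orthogonal to $\w_0$ and has inner product $s/2$ with $\A\w_0$, so the warm start is off by at least $s/2$. If $\delta_0\ge4c^2/s^2$, the solver may return $\A\w_0$ with its first coordinate erased. Exact solves from then on never recover $\vv_1$.

Second, take $\A=\mathrm{diag}(1,-(1-\rho))$ and $\w_0=(c,s)$. The warm start is off by exactly $(2-\rho)sc$. A solver that puts all of its error in the second coordinate can produce
\[
\tan\theta_1=\big(1-\rho+\sqrt{\delta_0}\,(2-\rho)c\big)\tan\theta_0 .
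\]
Contraction by $1-\rho/2$ for all small $\theta_0$ thus requires $\delta_0\le\rho^2/(4-2\rho)^2$. As $\rho\to0$ this matches our constant $16$. The example also shows that the warm-start error can exceed $|\lambda_1|\sin\theta_0$. The top-$1$ proof of \citet{ge2016} uses that bound, by way of $(\lambda_1-\lambda_i)^2\le\lambda_1^2$, which fails when the eigenvalues have both signs. Theorem~\ref{thm:top1} shows that their statement is correct nonetheless.

\section{Conclusion}

GenELinK converges linearly because, near the solution, the error of its warm start and the error that a power step can absorb are both measured by $\sin2\theta$. Comparing the two proves the theorem of \citet{ge2016} for every $k$ at once. It would be interesting to find an equally direct argument for the variants with momentum.

\appendix

\section{Solving Linear Systems via Accelerated Gradient Descent}\label{app:agd}

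\begin{theorem}[{\citealp[Section~2.2]{nesterov2004}}]
Let $f$ be $\alpha$-strongly convex and $\beta$-smooth in the Euclidean norm. After $m$ steps, each using one gradient and $O(d)$ further operations, accelerated gradient descent satisfies $f(\vu_m)-\min f\le2e^{-m\sqrt{\alpha/\beta}}\,(f(\vu_0)-\min f)$.
\end{theorem}

For $f(\vu)=\frac12\vu^\top\B\vu-\vu^\top\mathbf b$ we have $\beta/\alpha=\kappa$ and $f(\vu)-\min f=\frac12\norm{\vu-\B^{-1}\mathbf b}^2$. Running $\lceil\sqrt\kappa\log(2/\delta)\rceil$ steps on each column therefore achieves \eqref{eq:solver}. As $\nnz(\B)\ge d$, this gives
\begin{equation}\label{eq:agd}
\Tcal(\delta)=O\big(k\,\nnz(\B)\sqrt\kappa\,\log(2/\delta)\big).
\end{equation}

\section{Proof of the Main Theorem}\label{app:proofs}

\subsection{One Iteration}

Let $\M=\B^{-1}\A/|\lambda_k|$, and write $\vu=\vu_\parallel+\vu_\perp$ for the splitting of a vector along $\Vcal$ and $\Vcal^\perp$. The operator $\M$ has norm $\gamma$ and preserves both subspaces. It multiplies lengths by at least $1$ on $\Vcal$ and by at most $1-\rho$ on $\Vcal^\perp$.

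Fix a subspace $\Wcal$ with orthonormal basis $\W\in\R^{d\times k}$, at angle $\theta<\pi/2$ to $\Vcal$. A unit vector $\x\in\Wcal$ has $\norm{\x_\parallel}\ge\cos\theta$ and $\norm{\x_\perp}\le\sin\theta$, and so
\begin{equation}\label{eq:basic}
\norm{(\M\x)_\parallel}\ge\cos\theta,\qquad \norm{(\M\x)_\perp}\le(1-\rho)\sin\theta .
\end{equation}

\begin{lemma}[Error of the warm start]\label{lem:start}
If $\theta\le\pi/4$, then $\dist(\M\x,\Wcal)\le\gamma\sin2\theta$ for each unit vector $\x\in\Wcal$.
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, $\M\x$ makes an angle at most $\theta$ with the nonzero vector $(\M\x)_\parallel\in\Vcal$. That vector makes an angle at most $\theta$ with some nonzero $\w\in\Wcal$. By the triangle inequality for angles, $\M\x$ and $\w$ make an angle at most $2\theta\le\pi/2$. So $\M\x$ is within $\norm{\M\x}\sin2\theta\le\gamma\sin2\theta$ of the line through $\w$.
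\end{proof}

\begin{lemma}[Error that a step absorbs]\label{lem:step}
If $\norm{\E}_F\le\frac\rho4\sin2\theta$, then $\M\W+\E$ has rank $k$, and the angle $\theta'$ between its span and $\Vcal$ satisfies $\tan\theta'\le(1-\rho/2)\tan\theta$.
\end{lemma}

\begin{proof}
Take any $\vc\in\R^k$ with $\norm{\vc}_2=1$, and put $\x=\W\vc$, $\e=\E\vc$ and $\y=\M\x+\e$. Then $\norm{\e}\le\frac\rho2\sin\theta\cos\theta<\cos\theta$, so $\y_\parallel\ne0$ by \eqref{eq:basic}. This proves the rank claim. With $\tau=(1-\rho/2)\tan\theta\le\tan\theta$, the bounds \eqref{eq:basic} and Cauchy--Schwarz give
\[
\norm{\y_\perp}-\tau\norm{\y_\parallel}
\le(1-\rho)\sin\theta-\tau\cos\theta+\norm{\e_\perp}+\tan\theta\,\norm{\e_\parallel}
\le-\frac\rho2\sin\theta+\frac{\norm{\e}}{\cos\theta}\le0 .
\]
Every vector in the span is a multiple of such a $\y$, so $\tan\theta'\le\tau$.
\end{proof}

\subsection{Top-$k$ Setting}

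\begin{proof}[Proof of Theorem~\ref{thm:topk}]
We prove \eqref{eq:rate} by induction. Suppose it holds at time $t$, so that $\theta_t\le\theta_0$, and write $\Y_t/|\lambda_k|=\M\W_t+\E$. The warm start is $(\W_t\W_t^\top\B)\,\B^{-1}\A\W_t$, and $\W_t\W_t^\top\B$ is the orthogonal projection onto $\Wcal_t$. Hence \eqref{eq:solver} gives
\[
\norm{\E}_F\le\sqrt{k\delta_t}\;r,\qquad\text{where } r=\max_{\x\in\Wcal_t,\ \norm{\x}=1}\dist(\M\x,\Wcal_t).
\]
Recall that $\sqrt{k\delta_*}=\rho/(4\gamma)$.
\begin{itemize}
\item If $\theta_t\le\pi/4$, then $\delta_t\le\delta_*$ and Lemma~\ref{lem:start} give $\norm{\E}_F\le\frac\rho4\sin2\theta_t$.
\item If $\theta_t>\pi/4$, then \eqref{eq:rate} places $t$ in the first phase. The trivial bound $r\le\gamma$ gives $\norm{\E}_F\le\frac\rho4\cos\theta_0\le\frac\rho4\cos\theta_t\le\frac\rho4\sin2\theta_t$.
\end{itemize}
In both cases Lemma~\ref{lem:step} applies. Thus $\Y_t$ has rank $k$, Gram--Schmidt returns an orthonormal basis of its span, and $\tan\theta_{t+1}\le e^{-\rho/2}\tan\theta_t$. This proves \eqref{eq:rate}, and then $\sin\theta_T\le e^{-\rho T/2}/\cos\theta_0\le\epsilon$.

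It remains to add up the costs. The first phase is empty unless $\cos\theta_0<1/\sqrt2$, so it has $O(\frac1\rho\log\frac1{\cos\theta_0})$ iterations. Since $\epsilon\cos\theta_0<\sin\theta_0\cos\theta_0\le\frac12$, there are $T=O(\frac1\rho\log\frac1{\cos\theta_0}+\frac1\rho\log\frac1\epsilon)$ iterations in all. A solve costs $\Tcal(\delta_*\cos^2\theta_0)$ in the first phase and $\Tcal(\delta_*)\le\Tcal(\delta_*\cos^2\theta_0)$ in the second. The rest of an iteration, like the initialization, takes $O(k)$ products of $\A$ or $\B$ with a vector and $O(dk^2)$ further operations. This is the first time bound. Substituting \eqref{eq:agd} gives the second.
\end{proof}

\subsection{Random Initialization}

Theorem~\ref{thm:topk} is now proved. To pass to Theorem~\ref{thm:informal}, any inverse polynomial lower bound on $\cos\theta_0$ will do. We derive a crude one from the familiar distances between columns \citep[cf.][]{rudelson2008}.

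\begin{lemma}\label{lem:init}
For $\zeta\in(0,1)$, the Gaussian start satisfies $\cos\theta_0\ge\zeta^{3/2}/(3k^2\sqrt{d\kappa})$ with probability at least $1-\zeta$.
\end{lemma}

\begin{proof}
Let $\G$ be the Gaussian matrix, and let $\alpha$ and $\beta$ be the least and greatest eigenvalues of $\B$. Factor $\B\V=\mathbf U\mathbf S$ with $\mathbf U^\top\mathbf U=\I$ and $\mathbf S\in\R^{k\times k}$. Since $\norm{\B\V\vc}_2^2\ge\alpha\norm{\V\vc}^2=\alpha\norm{\vc}_2^2$, we have $\sigma_{\min}(\mathbf S)\ge\sqrt\alpha$. The matrix $\mathbf H=\mathbf U^\top\G$ is $k\times k$ standard Gaussian, and
\[
\cos\theta_0=\min_{\norm{\vc}_2=1}\frac{\norm{\mathbf S^\top\mathbf H\vc}_2}{\norm{\G\vc}}\ge\frac{\sqrt\alpha\,\sigma_{\min}(\mathbf H)}{\sqrt{\beta\,\mathrm{tr}(\G^\top\G)}} .
\]
The Euclidean distance from a column of $\mathbf H$ to the span of the others is distributed as $|N(0,1)|$. By a union bound, all $k$ distances exceed $\zeta/(2k)$ with probability at least $1-\zeta/2$. A Euclidean unit vector has a coordinate of size at least $1/\sqrt k$, so in that event $\sigma_{\min}(\mathbf H)\ge\zeta/(2k^{3/2})$. By Markov's inequality, $\mathrm{tr}(\G^\top\G)\le2dk/\zeta$ with probability at least $1-\zeta/2$. Inserting both bounds proves the lemma.
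\end{proof}

\end{document}
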